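\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\met}{\mathfrak{d}}
\newcommand{\dhist}{\met_{\mathrm{hist}}}
\newcommand{\drop}{\partial_{\mathrm{drop}}}
\newcommand{\drmv}{\partial_{\mathrm{drmv}}^{\eta}}

\begin{document}

\title{A Direct Proof of Flexible Accuracy for Private Histograms}
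\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Privacy (DP) is hard to reconcile with statistics, such as the maximum, that a single record can change completely. Bansal, Chunduru, Data and Prabhakaran showed that such statistics can be released privately, with worst-case accuracy, if a few records may be dropped before the error is measured.

We give a self-contained proof of their main theorem in about a page, with the same parameters. Accuracy follows by writing down the records that survive, with no composition theorem. Privacy follows from one inequality about two intervals. That inequality also handles datasets whose size is not public, where the original argument has a gap and the noise has to be rescaled by a factor of at most two.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy \cite{DMNS06} asks that no individual have much influence on what is published about a dataset. This seems to rule out publishing the largest value in the data, which one individual can determine. \emph{Flexible accuracy}, introduced by Bansal et al.~\cite{BCDP}, gets around the difficulty by accepting any answer that is nearly correct for the dataset with a few records removed.

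The main result of \cite{BCDP} (Theorem~5 there)\footnote{All numbering, and all our comments on \cite{BCDP}, refer to the arXiv version of October 2021.} concerns an arbitrary statistic of $n$ points in an interval $[0,B)$. The mechanism groups the points into buckets, lowers each count by a bounded random amount, and evaluates the statistic on the result.

\medskip
\noindent\fbox{\parbox{0.98\linewidth}{{\bf Informal result \cite{BCDP}:} Any statistic can be released with $(\eps,\eps e^{-\Omega(\eps\alpha\beta n/B)})$-DP, and with no error beyond that caused by dropping $\alpha n$ points and moving the others by at most $\beta$.}}
\medskip

\paragraph{Motivating a direct proof.}
The original proof analyzes the three stages separately and then joins them. For accuracy, it uses a general composition theorem, two new notions of sensitivity, the Gluing Lemma of optimal transport, and a reweighting of optimal couplings. For privacy, it splits the output space into three regions and estimates likelihood ratios. In all, it draws on four other theorems, six lemmas and eight claims.\footnote{Theorems 1--4, Lemmas 2, 4--7 and 12, and Claims 2--7, 9 and 10 of \cite{BCDP}.} That framework is of interest in its own right, but this theorem does not need it.

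\subsection{Our Contributions}
We prove the theorem from the definitions, using one elementary lemma.
\begin{itemize}
\item \textit{Accuracy:} We treat the three stages at once. Every possible output of the noisy histogram is the bucketing of a large subset of the input, and this subset is the witness that the definition asks for.
\item \textit{Privacy:} We attach the noise distribution to an interval and bound the effect of moving that interval (Lemma~\ref{lem:move}). When $n$ is a public parameter, one move gives exactly the $(\eps,\delta)$ of \cite{BCDP}.
\item \textit{Private dataset size:} If the mechanism reads $n$ from its input, a new record changes the noise in \emph{every} bucket. The analysis in \cite{BCDP} omits this effect, and under this reading its privacy claim fails (Claim~\ref{clm:counter}). Further moves account for the effect, and dividing the noise rate by $1+\alpha$ restores the claim.
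\end{itemize}

\subsection{Why One Inequality Suffices}
Write $\delta=c(e^\eps-1)$. The DP condition $p\le e^\eps p'+\delta$ on two probabilities then reads
\[ p+c\le e^\eps(p'+c). \]
Inequalities of this form with a common $c$ can be multiplied, so there are no failure probabilities to keep track of. In the mechanism, each noisy count is drawn from an interval, with a density that grows at an exponential rate $\lambda$ away from the endpoints. We show that moving an interval by $s$ changes $p+c$ by a factor of at most $e^{\lambda s}$. It then remains only to add up how far the intervals move when a record is inserted.

\subsection{Related Work and Paper Organization}
\paragraph{Related work.}
The definitions, the mechanism and the theorem are due to Bansal et al.~\cite{BCDP}, and theirs is the only earlier proof we know of. The idea of carrying deletions back from the bucketed data to the original data is also theirs (Lemmas 6 and 13 there). They do so along an arbitrary optimal coupling; we use the bucketing map itself, for which no calculation is needed.

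Truncated Laplace noise was analyzed by Geng et al.~\cite{GDGK}. The translation case of Lemma~\ref{lem:move} is their Theorem~1, with the same constant and the same underlying reason: the density ratio is bounded except on an end piece of small mass. Our formulation lets this one estimate also cover a change of width. One-sided versions of the noise appear in \cite{MSVV,CHM}, and a discrete version is used for partition selection in \cite{DVGM}. Lyu and Talwar~\cite[Section 6.2]{LT} charge each coordinate according to how far it shifts and then compose over coordinates, as we do. Multiplying the inequalities for $p+c$ is a rewriting of the standard group privacy calculation (see \cite{Vadhan}). Our proofs do not rely on any of these results.

\paragraph{Paper organization.}
Section~\ref{sec:defs} recalls the definitions. Section~\ref{sec:mech} states the mechanism and the theorem, compares the parameters with those of \cite{BCDP}, and lists applications. The proof is in Section~\ref{sec:proofs}. Appendix~\ref{app:counter} contains the counterexample, which the proof does not use.

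\section{Flexible Accuracy}\label{sec:defs}

A \emph{histogram} $\x$ is a finite multiset of points in a metric space $(\G,\met)$, and $|\x|$ is its size. Two histograms are \emph{neighbors} if one is the other with one point added. A mechanism $\M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\M(\x)\in S]\le e^\eps\Pr[\M(\x')\in S]+\delta$ for all neighbors $\x,\x'$ and all events $S$.

For finitely supported distributions $P,Q$ on a metric space, $W^\infty(P,Q)$ is the least $\beta$ for which some coupling of $P$ and $Q$ always keeps its two coordinates within distance $\beta$. Histograms are compared by
\[
\dhist(\x,\y):=W^\infty\Big(\frac{\x}{|\x|},\frac{\y}{|\y|}\Big),
\qquad
\drop(\x,\z):=\begin{cases}1-|\z|/|\x| & \text{if }\z\subseteq\x,\\ \infty&\text{otherwise,}\end{cases}
\]
where $\x/|\x|$ is the distribution of a uniformly random point of $\x$. Both quantities are $0$ for two empty histograms, and $\dhist$ is $\infty$ if exactly one is empty.

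\begin{defn}[Flexible accuracy \cite{BCDP}]
Let $f$ be a function from histograms to a metric space $(\A,\met_\A)$. A mechanism $\M$ is \emph{$(\alpha,\beta,0)$-accurate} for $f$ w.r.t.\ a measure of distortion $\partial$ (such as $\drop$) if, for each input $\x$, there is a random histogram $\z$ such that $\partial(\x,\z)\le\alpha$ always and $W^\infty(\M(\x),f(\z))\le\beta$.
\end{defn}

The third parameter in \cite{BCDP} is a probability of failure. We need only its best value, $0$.

\begin{defn}[Metric sensitivity \cite{BCDP}]
For $f$ as above, $\Delta_f(\beta):=\sup\{\met_\A(f(\z),f(\y)) : \dhist(\z,\y)\le\beta\}$.
\end{defn}

\section{The Mechanism and Its Guarantees}\label{sec:mech}

\subsection{A Private Mechanism for Histogram-Based Statistics}

\paragraph{Buckets.}
A \emph{$(t,\beta)$-bucketing} is a map $b:\G\to\{g_1,\dots,g_t\}\subseteq\G$ with $\met(g,b(g))\le\beta$ for all $g$. Its $i$th \emph{bucket} is $b^{-1}(g_i)$. For $\G=[0,B)$, we take $t=\lceil B/(2\beta)\rceil$ equal subintervals and send each to its center.

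\paragraph{Noise.}
Fix a rate $\lambda>0$. For a closed interval $I$ of length $|I|>0$ and a point $u\in I$, let $h_I(u)$ be the distance from $u$ to the nearer endpoint. For measurable $S\subseteq\R$, define
\[
w_I(S):=\int_{S\cap I}\lambda e^{\lambda h_I(u)}\,\mathrm{d}u,
\qquad N_I:=w_I(\R)=2\big(e^{\lambda|I|/2}-1\big),
\qquad P_I(S):=\frac{w_I(S)}{N_I}.
\]
Thus $P_I$ is the Laplace distribution of scale $1/\lambda$ centered at the midpoint of $I$, conditioned on $I$. In particular, $P_{[-q,0]}$ is the shifted-truncated Laplace distribution of \cite{BCDP}.

\begin{algorithm}[ht]
\caption{Bucketed Histogram Mechanism $\M$ (after \cite[Algorithms 1--3]{BCDP})}\label{algo:main}
{\bf Parameters:} A $(t,\beta)$-bucketing $b$; a width $q$; a rate $\lambda$.\\
{\bf Input:} A histogram $\x$ over $\G$.\\
{\bf Output:} A histogram $\y$ over $\{g_1,\dots,g_t\}$, which is empty if $\x$ is empty.
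\begin{algorithmic}[1]
\For{$i=1,\dots,t$}
\State Let $x_i$ be the number of points of $\x$ in the $i$th bucket.
\State Draw $U_i$ from $P_{[x_i-q,\,x_i]}$ independently, and set $y_i:=\max(0,\lceil U_i\rceil)$.
\EndFor
\State Return the histogram $\y$ with $y_i$ copies of each $g_i$.
\end{algorithmic}
\end{algorithm}

We can now state the main theorem, which is proved in Section~\ref{sec:proof-main}.

\begin{thm}\label{thm:main}
Fix a $(t,\beta)$-bucketing, $\alpha\in(0,1]$, $\eps>0$ and $n\ge1$, and let $\tau=\alpha/t$. Let $\M$ be Algorithm~\ref{algo:main} in either of the following settings:
\[
\text{{\sf (i)} public size: } q=\tau n,\ \lambda=\eps;
\qquad\qquad
\text{{\sf (ii)} private size: } q=\tau|\x|,\ \lambda=\frac{\eps}{1+\alpha}.
\]
For every function $f$ from histograms to a metric space, $f\circ\M$ has the following properties on inputs of size at least $n$.
\begin{itemize}
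\item \underline{Flexible accuracy:} It is $(\alpha,\Delta_f(\beta),0)$-accurate for $f$ w.r.t.\ $\drop$.
\item \underline{Privacy:} It is $(\eps,\delta)$-DP, where
\begin{equation}\label{eq:delta}
\delta=\frac{e^\eps-1}{2(e^{\lambda\tau n/2}-1)}.
\end{equation}
If $\eps\tau n\ge2$, then $\delta\le\eps\,e^{\eps-\eps\tau n/8}$.
\end{itemize}
In setting {\sf (i)}, privacy holds for inputs of all sizes.
\end{thm}

For $\G=[0,B)$ this is Theorem~5 of \cite{BCDP}, and taking $f$ to be the identity gives their Theorem~4. In setting {\sf (ii)} the mechanism does not depend on $n$, so it meets the guarantees for all $n$ simultaneously.

\subsection{Comparing the Parameters}\label{sec:params}

\paragraph{The value of $\delta$.}
In setting {\sf (i)}, \eqref{eq:delta} is exactly the expression that \cite{BCDP} obtains in its Corollary~3 and abbreviates as $\eps e^{-\Omega(\eps\tau n)}$. The abbreviation applies in both settings: when $\eps\tau n\ge2$, we have $\delta\le\eps e^{-\eps\tau n/16}$ if $\tau n\ge16$, and $\delta=O(\eps e^{-\eps\tau n/8})$ if $\eps=O(1)$.\footnote{In the remaining regime, where $\tau n$ is bounded and $\eps\to\infty$, one should use \eqref{eq:delta} itself, since no mechanism satisfies the abbreviation throughout that regime. Indeed, let $\alpha(n+1)<1$ and $\beta<B/4$, and compare $n$ copies of $0$ with the same dataset plus the point $B/2$. Nothing may be dropped from either, so their sets of acceptable answers for the maximum are disjoint. This forces $\delta\ge1$ for every $\eps$.} Our $\tau=\alpha/t$ is the value used in Algorithm~3 of \cite{BCDP}. The theorems there omit the ceiling in $t$ and write it as $2\alpha\beta/B$.

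\paragraph{Rounding.}
We round $U_i$ up, whereas \cite{BCDP} rounds it to the nearest integer, which can remove more than $q$ points from a bucket. Our privacy proof applies to either rule. With nearest-integer rounding, our accuracy proof gives distortion $\alpha$ when $q$ is an integer, and $\alpha+t/(2n)$ in general.

\paragraph{The two settings.}
The theorems of \cite{BCDP} are stated for inputs of a given size $n$, while the pseudocode sets $q=\tau|\x|$ and $\lambda=\eps$. If $|\x|$ there is understood as the fixed parameter $n$, we are in setting {\sf (i)}. If it is recomputed on each input, we are in setting {\sf (ii)} with $(1+\alpha)\eps$ in place of $\eps$. Some such loss is unavoidable, as we show in Appendix~\ref{app:counter}.

\begin{claim}\label{clm:counter}
Let $\G=[0,B)$, $t=4$, $\alpha=1/2$, $q=\tau|\x|$ and $\lambda=\eps$, with either rounding rule. If $\M$ is $(\eps,\delta)$-DP on all sufficiently large inputs, then $\delta\ge(1-e^{-\eps/8})(\eps/2)^4e^{-8\eps}$. In particular, $\delta$ does not tend to $0$ with the input size.
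\end{claim}

\subsection{Further Applications}\label{sec:apps}

The applications in \cite{BCDP} (Corollaries 1 and 2, and Theorem 6 there) follow at once; see Section~\ref{sec:proof-apps}. Below, $\M$, the input sizes and the privacy guarantee are as in Theorem~\ref{thm:main}.

\begin{corol}\label{corol:max}
Let $\G=[0,B)$ and $\alpha<1$. If $f$ is the maximum, the minimum, or the support (with the Hausdorff metric), then $f\circ\M$ is $(\alpha,\beta,0)$-accurate for $f$ w.r.t.\ $\drop$.
\end{corol}

\begin{corol}\label{corol:drmv}
For $\eta\ge0$, let $\drmv(\x,\y):=\inf_{\z:|\z|=|\y|}\big(\drop(\x,\z)+\eta\,\dhist(\z,\y)\big)$. For every $f$, the mechanism $f\circ\M$ is $(\alpha+\eta\beta,0,0)$-accurate for $f$ w.r.t.\ $\drmv$.
\end{corol}

\begin{remark}[Other ground sets]
The Euclidean cube $[0,B)^d$ has a $(t,\beta)$-bucketing with $t=\lceil B\sqrt d/(2\beta)\rceil^d$, so Theorem~\ref{thm:main} includes the $d$-dimensional results of \cite{BCDP}. One may also make every point of $\G$ its own bucket, as in their Theorem~3. Empty buckets stay empty, so only finitely many buckets matter for a given pair of neighbors. With $q=\tau n$ and $\lambda=\eps$, the proof below then gives \eqref{eq:delta} for all inputs, and $(\tau t,0,0)$-accuracy on inputs of size $n$ with at most $t$ distinct points.
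\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} -- Any Histogram-Based Statistic}\label{sec:proof-main}

\paragraph{Flexible accuracy.}
Fix an input $\x$ with $|\x|\ge n$ and an ordering of its points, and let $\y$ be the output of $\M$. Since $x_i$ is a non-negative integer, $\max(0,x_i-q)\le y_i\le x_i$. Let $\z\subseteq\x$ consist of the first $y_i$ points of $\x$ in the $i$th bucket, for each $i$. At most $tq\le\alpha|\x|$ points are left out, so $\drop(\x,\z)\le\alpha$. Applying $b$ to the points of $\z$ yields exactly $\y$, so pairing a uniformly random point $g$ of $\z$ with $b(g)$ shows that $\dhist(\z,\y)\le\beta$. Hence $\met_\A(f(\y),f(\z))\le\Delta_f(\beta)$ always, and $(f(\y),f(\z))$ is the required coupling.

\paragraph{Differential privacy.}
A \emph{move of size $s$} either translates an interval by a distance $s$, or shifts just one of its endpoints by a distance $s$. Note that the reverse of a move is a move of the same size.

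\begin{lem}\label{lem:move}
Suppose the intervals $I,J$ differ by a move of size $s$, and $c\ge\max(1/N_I,1/N_J)$. Then, for every measurable $S\subseteq\R$,
\[ P_I(S)+c\le e^{\lambda s}\big(P_J(S)+c\big). \]
\end{lem}
\begin{proof}
Let $r=e^{\lambda s}$; we must show that $P_I(S)\le rP_J(S)+(r-1)c$. On $I\cap J$ we have $h_I\le h_J+s$. The set $I\setminus J$ lies within distance $s$ of one endpoint of $I$, so $w_I(I\setminus J)\le\int_0^s\lambda e^{\lambda v}\,\mathrm{d}v=r-1$. Therefore
\begin{equation}\label{eq:weights}
w_I(S)\le r\,w_J(S)+r-1.
\end{equation}
If $|I|\ge|J|$, divide by $N_I\ge N_J$ and we are done. Otherwise $I\subset J$, so $h_I\le h_J$ on $I$, and
\[ w_I(S)\le w_J(S)=N_J\,P_J(S)\le(rN_I+r-1)\,P_J(S). \]
The last step is \eqref{eq:weights} for the set $\R$, with $I$ and $J$ exchanged. Now divide by $N_I$ and use $P_J(S)\le1$.
\end{proof}

The vector $U=(U_1,\dots,U_t)$ has distribution $\prod_i P_{[x_i-q,\,x_i]}$. Adding a point to $\x$ translates one of these intervals by $1$. In setting {\sf (ii)}, it also lowers each of the $t$ left endpoints by $\tau$. The sizes of these moves add up to $1$ in setting {\sf (i)} and to $1+\alpha$ in setting {\sf (ii)}, that is, to $\eps/\lambda$ in both. Every interval involved has length at least $\tau n$, so Lemma~\ref{lem:move} applies with $c=1/\big(2(e^{\lambda\tau n/2}-1)\big)$.

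Fix a measurable $S\subseteq\R^t$ and make the moves one at a time. A move of size $s$ alters one factor of the product. Applying the lemma to the sections of $S$ in that coordinate, and averaging over the other coordinates, we see that $\Pr[U\in S]+c$ changes by a factor of at most $e^{\lambda s}$ in either direction. Multiplying over the moves gives, for neighbors $\x,\x'$ in either order,
\[ \Pr\nolimits_{\x}[U\in S]+c\le e^\eps\big(\Pr\nolimits_{\x'}[U\in S]+c\big). \]
The output $f(\y)$ is a fixed function of $U$, so $f\circ\M$ is $(\eps,\delta)$-DP with $\delta=c(e^\eps-1)$, which is \eqref{eq:delta}.

Finally, suppose $\eps\tau n\ge2$, and put $v=\lambda\tau n/2\ge\eps\tau n/4\ge1/2$. Then $1/c=4e^{v/2}\sinh(v/2)\ge2ve^{v/2}\ge e^{\eps\tau n/8}$. Together with $e^\eps-1\le\eps e^\eps$, this gives $\delta\le\eps e^{\eps-\eps\tau n/8}$. \qed

\subsection{Omitted Proofs from Section~\ref{sec:apps}}\label{sec:proof-apps}

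\begin{proof}[Proof of Corollary~\ref{corol:max}]
Since $\alpha<1$, the histograms $\z,\y$ in the accuracy proof are non-empty. Every point of either lies within $\beta$ of a point of the other. So their supports are within Hausdorff distance $\beta$, and their maxima, and likewise their minima, differ by at most $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corol:drmv}]
The same $\z$ has $|\z|=|\y|$ and shows that $\drmv(\x,\y)\le\alpha+\eta\beta$. Thus $\y$ itself is an admissible distortion of $\x$, and the output is exactly $f(\y)$.
\end{proof}

\appendix
\section{Details Omitted from Section~\ref{sec:params} -- Proof of Claim~\ref{clm:counter}}\label{app:counter}

In the last display of its proof of Claim~2 (Appendix~F there), \cite{BCDP} exchanges the noise densities of widths $\tau n$ and $\tau(n+1)$ in the buckets whose counts do not change. These densities differ, and the following example shows that the difference matters.

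\begin{proof}[Proof of Claim~\ref{clm:counter}]
Here $\tau=1/8$. For an integer $m\ge3$, let $\x$ have $4m$ points in each bucket, and let $\x'$ have one more point in the first. On $\x$, all four intervals are $[2m,4m]$. On $\x'$, the first is $[2m+1-\tau,\,4m+1]$ and the others are $[2m-\tau,\,4m]$.

Let $E$ be the event that the output counts are $(3m-1,\,3m+1,\,3m+1,\,3m+1)$. Under either rounding rule, $E$ says that $U$ lies in a certain unit cube inside $[3m-2,3m]\times[3m,3m+2]^3$. On this cube, passing from $\x$ to $\x'$ lowers $h$ by $1-\tau$ in the first coordinate and leaves it unchanged in the others. It also multiplies each of the four normalizing constants by
\[ \frac{e^{\eps m+\eps\tau/2}-1}{e^{\eps m}-1}\ge e^{\eps\tau/2}. \]
Hence $\Pr_\x[E]\ge e^{\eps(1-\tau)+2\eps\tau}\Pr_{\x'}[E]=e^{\eps+\eps/8}\Pr_{\x'}[E]$.

On $\x$, each coordinate has density at least $\eps e^{\eps(m-2)}/(2e^{\eps m})=(\eps/2)e^{-2\eps}$ throughout the cube. Taking $m$ large enough for the privacy assumption to apply, we get
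\[
\delta\ge\Pr\nolimits_\x[E]-e^\eps\Pr\nolimits_{\x'}[E]\ge(1-e^{-\eps/8})\Pr\nolimits_\x[E]\ge(1-e^{-\eps/8})(\eps/2)^4e^{-8\eps}.\qedhere
\]
\end{proof}

\end{document}
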